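\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\g}{\mathfrak g}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\title{The Integrality Gap under Budget and Coverage Constraints:\\
A Vanishing Criterion, Exact Rates and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cerulli (2026) bounds by a constant the integrality gap of treatment allocation under a budget and a minimum coverage requirement. We sharpen this bound for i.i.d.\ units, without assuming that gains and costs have a joint density. For arbitrary covariates and a regular population problem, the total gap tends to zero almost surely unless costs near the decision boundary lie close to an arithmetic progression. Under margin conditions this criterion is also necessary. With one continuous covariate and any number of categorical ones, we obtain the exact rate and the limit distribution. If the decision boundary has $r\ge1$ more points than there are binding constraints, then for nondegenerate analytic models and almost every budget and coverage level, $n^{r/(r+2)}$ times the gap converges in distribution to the minimum of an explicit convex function over a random affine lattice.
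\end{abstract}

\section{Introduction}

An agency that assigns a treatment to $n$ people can rarely spend its budget exactly, because people are indivisible and their costs differ. Think of a health service that ranks patients using a risk score and must reach a fixed share of them. A threshold rule leaves some money unused. To spend it, the service has to swap patients near the threshold, and each swap loses a little welfare. The smallest achievable total loss is the \textit{integrality gap} $G_n$, the difference between the values of the linear programming (LP) relaxation and of the best 0--1 allocation.

The central result of Cerulli \cite[Lemma 4 and Theorem 3]{Cer} is that $G_n\le2V_{\max}$ when gains are bounded by $V_{\max}$. No smaller bound holds for all data. With two units of gains $-V_{\max},V_{\max}$ and costs $1,2$, a budget $2-\eta$ and at least one unit to be treated, the gap is $2V_{\max}(1-\eta)$. An improvement must therefore use the fact that the units are sampled from a population.

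For random knapsack problems, bounds of order $(\log n)^2/n$ are known when gains are continuously distributed and independent of costs. In policy learning, gains and costs are functions of the same covariates, and their joint law may be carried by a curve. We show that the gap then behaves very differently. The paper has two main results.

First, we determine when the $O(1)$ bound improves to $o(1)$. Theorem~\ref{thm:vanish} allows any covariate space, and shows that the only obstruction is an arithmetic property of the costs of marginal units.

Second, we find the exact size of the gap when one covariate is continuous. Suppose the decision boundary has $k$ points, $p\in\{1,2\}$ constraints bind, and $r=k-p\ge1$. Theorem~\ref{thm:law} shows that, for almost every budget and coverage level,
\[
P\big(n^{r/(r+2)}G_n\le A\big)\longrightarrow\Phi(A),
\qquad
\frac{\beta A^{1+r/2}}{1+\beta A^{1+r/2}}\le\Phi(A)\le\beta A^{1+r/2}.
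\]
The constant $\beta$ is explicit, and $\Phi(A)$ is the probability that a random affine lattice meets an explicit convex body. The gap thus has exact order $n^{-1/3},n^{-1/2},n^{-3/5},\dots$, depending on the boundary. The words ``almost every'' cannot be removed, since the gap can fail to vanish on a dense set of budgets.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 prove the two theorems. Section 6 works out an example and Section 7 concludes. The Appendix proves an auxiliary equidistribution statement.

\section{Related Literature}

Statistical treatment choice was developed by Manski \cite{Man} and Kitagawa and Tetenov \cite{KT}, and under a budget by Bhattacharya and Dupas \cite{BD}. We use the model of \cite{Cer}, which adds coverage. The rounding of two fractional items behind its bound also appears in work on cardinality-constrained knapsacks \cite{CKPP}.

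The closest results concern random integer programs. Lueker \cite{Lue} proved an expected gap of $O((\log n)^2/n)$ for independent uniform gains and costs, and Goldberg and Marchetti-Spaccamela \cite{GM} gave a lower bound of that order. The upper bound was extended to several constraints \cite{DF}, to Gaussian data \cite{BDHT}, and to logconcave or discrete constraint columns \cite{BDM}. Two-stage programs are treated in \cite{DMX}. From this literature we take the expression of the gap through reduced costs and slack, and the idea of repairing slack with nearly marginal items. Our results differ from it in two ways.
\begin{itemize}
\item Theorem~\ref{thm:vanish} needs neither a density nor independence of gains and costs, and it has a converse. It gives no rate, so it does not replace those bounds within their own models.
\item Theorem~\ref{thm:law} gives exact rates and limit laws for a class of models in which the $(\log n)^2/n$ bound is false.
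\end{itemize}

The link between integrality gaps and groups is due to Gomory \cite{Gom}. Random lattices describe Frobenius numbers \cite{Mar} and have been used for gaps of unbounded integer knapsacks \cite{AHO}. There the number of variables is fixed and the integer coefficients grow. Here the number of variables grows, and the lattice is randomized by the sampling error of the shadow prices.

Finally, the Appendix combines theorems of Kleinbock and Margulis \cite{KM} and Dani and Margulis \cite{DM}, in the spirit of Shah \cite{Shah}. Shah and Yang \cite{SY} prove equidistribution for shrinking pieces of a manifold. Our pieces shrink faster than theirs, so we supply a proof.

\section{The allocation problem and its relaxation}

\subsection{Setup}

Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X\in\mathcal X$. Unit $i$ has gain $v_i=\tau(X_i)$ and cost $w_i=c(X_i)$, where the treatment effect $\tau$ and the cost $c$ are fixed measurable functions. For $C>0$ and $\rho\in(0,1)$, put $W_n=nC$, $K_n=\lceil n\rho\rceil$ and
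\[
\mathrm{OPT}^{01}_n=\max\Big\{\sum_iv_i\pi_i:\ \pi\in\{0,1\}^n,\ \sum_iw_i\pi_i\le W_n,\ \sum_i\pi_i\ge K_n\Big\}.
\]
Replacing $\{0,1\}^n$ by $[0,1]^n$ defines $\mathrm{OPT}^{\rm LP}_n$, and $G_n=\mathrm{OPT}^{\rm LP}_n-\mathrm{OPT}^{01}_n$. The population dual function is
\[
D(\lambda,\nu)=\lambda C-\nu\rho+\E\big(\tau(X)-\lambda c(X)+\nu\big)_+ .
\]
The next two assumptions hold throughout.

\begin{assumption}[Boundedness]
$|\tau|\le V_{\max}$ and $0<w_{\min}\le c\le w_{\max}$.
\end{assumption}

\begin{assumption}[Regular shadow prices]\label{as:reg}
$D$ has a unique minimizer $(\lambda^*,\nu^*)$ on $\R_+^2$, with $\lambda^*>0$. The margin $m^*=\tau-\lambda^*c+\nu^*$ satisfies $P(m^*(X)=0)=0$. Either $\nu^*>0$ (binding coverage), or $\nu^*=0$ and $P(m^*(X)>0)>\rho$ (slack coverage).
\end{assumption}

We treat the two cases together with the following notation.
\[
\begin{array}{l|cccccc}
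 &p&\theta&a(x)&b&b_n&\A\\ \hline
\text{slack}&1&\lambda&c(x)&C&W_n&\R\\
\text{binding}&2&(\lambda,\nu)&(c(x),-1)&(C,-\rho)&(W_n,-K_n)&\R\times\Z
\end{array}
\]
Write $a_i=a(X_i)$, $m_\theta=\tau-\theta\cdot a$ and $\sigma(\pi)=b_n-\sum_ia_i\pi_i$. Regard $D$ as a function of $\theta$, with $\nu=0$ in the slack case. Its first-order condition is
\begin{equation}\label{eq:foc}
\E[a(X)\one\{m^*(X)>0\}]=b .
\end{equation}
We write $\ee$ for the first coordinate vector. The letters $M$ and $\kappa$ denote positive constants that may change between uses, and ``with high probability'' means with probability tending to one.

\subsection{Lagrangian form of the gap}

Let $nD_n(\theta)=\theta\cdot b_n+\sum_i(m_\theta(X_i))_+$. For every $\theta$ and every binary $\pi$,
\begin{equation}\label{eq:id}
nD_n(\theta)-\sum_iv_i\pi_i=\sum_i|m_\theta(X_i)|\,\big|\pi_i-\one\{m_\theta(X_i)>0\}\big|+\theta\cdot\sigma(\pi).
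\end{equation}
Let $\theta_n$ minimize $D_n$ on $\R_+^p$, and put $m_i=m_{\theta_n}(X_i)$ and $\pi^0_i=\one\{m_i>0\}$.

\begin{lemma}[Loss formula]\label{lem:loss}
Almost surely, $\theta_n$ exists for large $n$ and tends to $\theta^*$. For large $n$ both programs are feasible and
\[
G_n=\min_{\pi\in\{0,1\}^n,\ \sigma(\pi)\ge0}L_n(\pi),
\qquad
L_n(\pi):=\sum_i|m_i|\,|\pi_i-\pi_i^0|+\theta_n\cdot\sigma(\pi).
\]
\end{lemma}

\begin{proof}
The sample dual function of $(\lambda,\nu)$ is convex and converges almost surely to $D$, uniformly on compact sets. So its minimizers on $\R^2_+$ eventually exist and tend to $(\lambda^*,\nu^*)$. By duality the LP is feasible, and then so is the choice of the $K_n$ cheapest units. In the binding case \eqref{eq:id} gives the formula.

In the slack case there is $\delta>0$ such that, eventually, more than $K_n+\delta n$ units have margin above $\delta$ at the sample multipliers. Hence the sample coverage multiplier is zero and $\mathrm{OPT}^{\rm LP}_n=nD_n(\theta_n)$. An allocation that respects the budget but violates coverage has $L_n\ge\delta^2n>2V_{\max}\ge G_n$. Such allocations do not affect the minimum.
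\end{proof}

\section{Vanishing of the integrality gap}

\begin{definition}[Arithmetic problem]\label{def:ar}
The problem is \emph{arithmetic} if there are $h>0$, $M<\infty$ and $w_0\in\R$, with $w_0=0$ in the slack case, such that
\[
\dist\big(c(X),\,w_0+h\Z\big)\le M|m^*(X)|\qquad\text{almost surely.}
\]
\end{definition}

Call $w$ a \emph{marginal cost} if $(w,0)$ lies in the support of $(c(X),m^*(X))$. In an arithmetic problem all marginal costs lie in $w_0+h\Z$. In particular, a problem with infinitely many marginal costs is never arithmetic. Let $\A_{h,w_0}$ be the subgroup $h\Z$ if $p=1$, and $\Z(h,0)+\Z(w_0,-1)$ if $p=2$.

\subsection{Exchanges of negligible loss}

A \emph{move} is a point $(y,e)$ with $e>0$ in the support of
\[
\big(-\operatorname{sgn}(m^*(X))\,a(X),\ |m^*(X)|\big).
\]
It records the change in resource use and the loss when one decision is reversed. The set of moves has probability one. Let $\mathcal E_\eta\subset\A$ consist of the finite sums $\sum_ly_l$ over moves, with repetition allowed, such that $\sum_le_l<\eta$. The set $\mathcal E=\bigcap_{\eta>0}\overline{\mathcal E_\eta}$ is closed, contains $0$, and is stable under addition.

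\begin{lemma}[Free exchanges]\label{lem:free}
If the problem is not arithmetic, then $\mathcal E=\A$.
\end{lemma}

\begin{proof}
\textit{Step 1: $\mathcal E$ meets every ball of some fixed radius.}
We claim that the points $y/e$, over all moves, have convex hull $\R^p$. Otherwise some $\xi\ne0$ satisfies $\xi\cdot y\le Me$ for all moves. For $0\le t\le1/M$ we then have $\operatorname{sgn}(m^*)\,m_{\theta^*-t\xi}=e-t\xi\cdot y\ge0$ almost surely. By \eqref{eq:foc}, $D(\theta^*-t\xi)=D(\theta^*)$, which contradicts uniqueness.

Given $z\in\R^p$ and $\eta>0$, Carath\'eodory's theorem applied to $z/\eta$ gives $z=\sum_{l\le p+1}t_ly_l$ with $t_l\ge0$ and $\sum_lt_le_l=\eta$. Rounding each $t_l$ down yields a point of $\mathcal E_{2\eta}$ within $R=(p+1)\sup|a|$ of $z$. By compactness, $\mathcal E$ has a point within $R$ of $z$. The claim also gives moves with $e\to0$. So for $p=2$, $\mathcal E$ contains a point with second coordinate $\pm1$.

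\medskip\noindent
\textit{Step 2: $\mathcal E$ is a group.}
By Step 1, the convex cone generated by $\mathcal E$ is $\R^p$. For $z\in\mathcal E$ write $-z=\sum_lt_lz_l$ with $z_l\in\mathcal E$ and $t_l\ge0$. By Dirichlet's theorem there are integers $N\ge1$ and $N_l\ge0$ with all $|Nt_l-N_l|$ as small as we like. Then $(N-1)z+\sum_lN_lz_l\in\mathcal E$ is arbitrarily close to $-z$, so $-z\in\mathcal E$.

\medskip\noindent
\textit{Step 3: $\mathcal E$ is not discrete.}
By Steps 1 and 2, $\mathcal E$ is $\A$ or some $\A_{h,w_0}$. Suppose the latter. Since the problem is not arithmetic, there are moves with $y_l\equiv\pm\delta_l\ee$ modulo $\mathcal E$, where $0<\delta_l\le h/2$ and $e_l/\delta_l\to0$. Let $N_l=\lfloor h/(2\delta_l)\rfloor$. Then $N_l\delta_l\in[h/4,h/2]$ and $N_le_l\to0$. For every $\eta$ and all large $l$,
\[
\pm N_l\delta_l\ee\in\mathcal E_\eta+\mathcal E\subset\overline{\mathcal E_{2\eta}} .
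\]
A limit point of this sequence lies in $\mathcal E$ but not in $\A_{h,w_0}$, a contradiction.
\end{proof}

\subsection{The criterion}

\begin{theorem}[Vanishing criterion]\label{thm:vanish}
\leavevmode
\begin{enumerate}
\item[(i)] If the problem is not arithmetic, then $G_n\to0$ almost surely.
\item[(ii)] Suppose that $P(|m^*(X)|\le t)\le Mt$ for $t>0$, that $D(\theta)-D(\theta^*)\ge\kappa|\theta-\theta^*|^2$ near $\theta^*$, and that the law of $c(X)$ given $m^*(X)>0$ is not purely atomic. If the problem is arithmetic, then $\liminf_nP(G_n>\eta)>0$ for some $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Round down the at most two fractional coordinates of an optimal LP vertex, and call the result $\tilde\pi$. By complementary slackness, $\tilde\pi$ differs from $\pi^0$ only where $m_i=0$, and $\sigma(\tilde\pi)$ lies in a fixed compact set $\mathcal K\subset\A$.

Fix $\eta>0$. By Lemma~\ref{lem:free} and compactness, there is a finite subset of $\mathcal E_\eta$ that contains, for each $\sigma\in\mathcal K$, a point $y$ with $\sigma-y\in(\eta,2\eta)\ee$. These points use finitely many moves. Every neighborhood of a move has positive probability, so almost surely it eventually contains any prescribed number of sample units. Take the neighborhoods small. Since $e>0$ and $\theta_n\to\theta^*$, the margins $m_i$ of these units eventually have the same sign as $m^*(X_i)$ and are close to it.

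We can therefore carry out the required exchange on distinct units, starting from $\tilde\pi$. The result $\pi$ has $\sigma(\pi)\in(0,3\eta)\ee$ and $L_n(\pi)\le2\eta+3\lambda_n\eta$. Let $\eta\to0$ along a sequence.

\medskip\noindent
(ii) Put $\pi_i^*=\one\{m^*(X_i)>0\}$ and $S_n=\sigma(\pi^*)$. For feasible $\pi$ we have $S_n=\sigma(\pi)+\sum_ia_i(\pi_i-\pi_i^*)$. Definition~\ref{def:ar} and \eqref{eq:id} at $\theta^*$ give
$\dist(S_n,\A_{h,w_0})\le M\big(nD_n(\theta^*)-\sum_iv_i\pi_i\big)$. Hence
\begin{equation}\label{eq:lower}
G_n\ge M^{-1}\dist(S_n,\A_{h,w_0})-\Delta_n,\qquad\Delta_n=nD_n(\theta^*)-nD_n(\theta_n).
\end{equation}

We bound $\Delta_n$ by the convexity method of \cite{Pol}. For $\theta=\theta^*+z/\sqrt n$,
\[
nD_n(\theta)-nD_n(\theta^*)=\frac{z\cdot S_n}{\sqrt n}+R_n(z),\qquad
R_n(z)=\sum_i\big[(m_\theta(X_i))_+-m_\theta(X_i)\pi_i^*\big].
\]
The summands are convex, nonnegative and $O(n^{-1/2})$, and each is nonzero with probability $O(n^{-1/2})$. So $\E R_n(z)=O(1)$ and $\operatorname{Var}R_n(z)\to0$. By convexity $R_n$ is $O_P(1)$-Lipschitz on bounded sets, and therefore $R_n-\E R_n\to0$ in probability uniformly on them. Also $\E R_n(z)=n(D(\theta)-D(\theta^*))\ge\kappa|z|^2$.

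Thus, for fixed $\delta>0$, with high probability $R_n\ge\kappa\delta^2/2$ on $|z|=\delta$. If moreover $|S_n|<\kappa\delta\sqrt n/2$, the minimizer has $|z|<\delta$, and $\Delta_n\le\kappa\delta^2/2$.

Finally, $S_n/\sqrt n$ tends in law to a centered Gaussian. The class of $S_n$ in the circle $\A/\A_{h,w_0}$ is asymptotically uniform and independent of it. Indeed, for an integer $l\neq0$, the joint Fourier transform has modulus
\[
\Big|\E\exp\Big(\mathrm i\,\pi_1^*\big[\xi\cdot a_1/\sqrt n+2\pi l(w_1-w_0)/h\big]\Big)\Big|^n ,
\]
and the base tends to a number below $1$ by the assumption on the law of $c(X)$. So with probability bounded away from zero, both $|S_n|<\kappa\delta\sqrt n/2$ and $\dist(S_n,\A_{h,w_0})\ge\min(h/4,1)$. Taking $\delta$ small in \eqref{eq:lower} completes the proof.
\end{proof}

\section{Exact rate and limit law}

\subsection{Setup}

We now take one continuous covariate. Categorical covariates with finitely many values are included by assigning one interval to each cell.

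\begin{assumption}[Finite decision boundary]\label{as:scalar}
$\mathcal X\subset\R$ is a finite disjoint union of compact intervals, $X$ has a density $f$, and $\tau,c$ are continuous. For $\theta$ in an open ball $\Theta\subset(0,\infty)^p$, the function $m_\theta$ has exactly $k$ zeros $x_1(\theta)<\dots<x_k(\theta)$. They are interior and simple. Near them, $\tau$ and $c$ are real analytic and $f$ is continuous and positive.
\end{assumption}

Put $r=k-p$ and $d=r+1$. The marginal costs $\omega_j(\theta)=c(x_j(\theta))$ are analytic in $\theta$. For $1\le j\le d$ let
\[
\gamma_j=\omega_j\quad\text{(slack case)},\qquad\gamma_j=\omega_j-\omega_k\quad\text{(binding case)}.
\]

\begin{assumption}[Nondegeneracy]\label{as:nd}
$r\ge1$, and the functions $\gamma_1,\dots,\gamma_d$ on $\Theta$ are linearly independent over $\R$.
\end{assumption}

The $\omega_j$ are then distinct functions, not all constant. So there is an open set $\Theta'\subset\Theta$ of full measure on which their values are distinct and $c'(x_j)\ne0$ for some $j$. On $\Theta'$ define
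\[
\alpha=\Big(\frac{\gamma_2}{\gamma_1},\dots,\frac{\gamma_d}{\gamma_1}\Big),\quad
f_j=\frac{f(x_j)}{|m_\theta'(x_j)|},\quad
s_j=-\frac{c'(x_j)}{m_\theta'(x_j)},\quad
H=\sum_{j=1}^kf_j\,a(x_j)a(x_j)^{\top}.
\]
The map $\theta\mapsto\E[a(X)\one\{m_\theta(X)>0\}]$ is $C^1$ on $\Theta$ with derivative $-H$, and $H$ is positive definite on $\Theta'$. By \eqref{eq:foc}, every point of $\Theta'$ is the multiplier of a problem satisfying Assumption~\ref{as:reg}. Moreover, a null set of multipliers corresponds to a null set of pairs $(C,\rho)$. From now on $\theta^*\in\Theta'$, and quantities without an argument are evaluated at $\theta^*$.

For $\zeta\in\R^d$ let $y=-\gamma_1\zeta_1$. Let $u\in\R^k$ be the unique vector with $u_j=\zeta_j$ for $2\le j\le d$ and $\sum_ju_ja(x_j)=0$. The limiting loss is
\begin{equation}\label{eq:F}
F(\zeta)=\min\Big\{\lambda^*t+\sum_{j=1}^ke_j:\ t\ge0,\ \ e_j\ge\frac{u_j^2}{2f_j},\ \ t+\sum_{j=1}^ks_je_j=y\Big\},
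\end{equation}
with $\min\varnothing=\infty$. After rescaling, $u_j$ is the net number of units added at $x_j$, $e_j$ is the margin lost there, and $t$ is the unspent budget.

\begin{lemma}[Sublevel sets]\label{lem:vol}
For $A>0$, the set $B_A=\{F\le A\}$ is compact and convex, with volume $\beta A^{1+r/2}$, where
\[
\beta=\frac{(2\pi)^{r/2}\,\ell}{\Gamma(2+r/2)}\sqrt{\frac{f_1\cdots f_k}{\det H}},\qquad
\ell=\max\{1/\lambda^*,s_1,\dots,s_k\}-\min\{0,s_1,\dots,s_k\}.
\]
\end{lemma}

\begin{proof}
$B_A$ is a linear image of a compact convex set of triples $(u,e,t)$. Put $e^0=\sum_ju_j^2/(2f_j)$. For fixed $u$, the admissible $y$ fill an interval of length $\ell(A-e^0)_+$.

The map $u\mapsto(u_2,\dots,u_d,\sum_ju_ja(x_j))$ has determinant $\pm\gamma_1$. For independent $u_j\sim N(0,f_j)$, the sum $\sum_ju_ja(x_j)$ is $N(0,H)$. Evaluating its density at $0$ gives
\[
I:=\int_{\R^r}\exp(-e^0)\,d\zeta_2\cdots d\zeta_d=|\gamma_1|(2\pi)^{r/2}\sqrt{f_1\cdots f_k/\det H}.
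\]
Since $e^0$ is a positive definite quadratic form, $\int_{\R^r}(A-e^0)_+=IA^{1+r/2}/\Gamma(2+r/2)$. It remains to use $d\zeta_1=dy/|\gamma_1|$.
\end{proof}

\subsection{Distribution of the LP extreme point}

Define the normalized residual budget
\[
T_n=\frac{W_n-\sum_iw_i\pi_i^0-(p-1)\,\omega_k(\theta_n)}{\gamma_1(\theta_n)} .
\]
The gap depends on $\theta_n$ at scales much finer than $n^{-1/2}$, so a central limit theorem is not enough. We obtain convergence in total variation by summing over LP bases, as Koenker and Bassett \cite{KB} did for regression quantiles.

\begin{lemma}[Local limit]\label{lem:tv}
The pair $(\sqrt n(\theta_n-\theta^*),T_n)$ converges in total variation to $(Z,T)$, where $Z$ and $T$ are independent and have densities. In the binding case, $\sum_i\pi_i^0=K_n-1$ with high probability.
\end{lemma}

\begin{proof}
Fix $R$, and write $\theta=\theta^*+z/\sqrt n$ with $|z|\le R$.

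\medskip\noindent
\textit{Step 1: Fixed multipliers.}
Let $Y_\theta=a(X)\one\{m_\theta(X)>0\}$, and let $S_\theta$ be a sum of $N=n-p$ independent copies. On some interval inside $\{m^*>0\}$ we have $c'\ne0$ and $f>0$. So for $\theta$ near $\theta^*$, the law of $Y_\theta$ is $\eta\mu_0+(1-\eta)\mu_\theta$. Here $\eta>0$ is fixed, and $\mu_0$ is a fixed law with a smooth compactly supported density on one line of $\A$.

Since also $P(Y_{\theta^*}=0)>0$, the covariance $\Sigma$ of $Y_{\theta^*}$ is nonsingular. For the same reasons, the characteristic function $\chi_\theta$ of $Y_\theta$ has modulus bounded away from $1$ outside any neighborhood of $0$ in the dual group of $\A$, uniformly in $\theta$ near $\theta^*$.

Remove from the law of $S_\theta$ the part $(1-\eta)^N\mu_\theta^{*N}$, whose mass is exponentially small. The Fourier transform of the remainder has modulus at most $N|\hat\mu_0|\max(|\chi_\theta|,1-\eta)^{N-1}$. Its integral away from $0$ is therefore exponentially small. Near $0$, the second-order expansion of $\chi_\theta$ is uniform because $Y_\theta$ is bounded. Also $b_n-\E S_\theta=\sqrt n\,Hz+o(\sqrt n)$. By Fourier inversion, apart from the removed part, $b_n-S_\theta$ has density
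\begin{equation}\label{eq:llt}
n^{-p/2}\big(\phi_\Sigma(Hz)+o(1)\big)
\end{equation}
on $\A$, uniformly on bounded sets and in $|z|\le R$. Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

\medskip\noindent
\textit{Step 2: Summing over bases.}
For $J\subset\{1,\dots,k\}$ with $|J|=p$, let $a_J(\theta)$ be the matrix with columns $a(x_j(\theta))$, $j\in J$. The set $I_J(\theta)=\A\cap a_J(\theta)(0,1)^p$ is an interval of length $|\det a_J(\theta)|$. For $p=2$ it lies in $\R\times\{-1\}$.

For each $J$ and each ordered $p$-tuple of units, consider the following event. For some $\theta$ with $|z|\le R$, these units lie at the points $x_j(\theta)$, $j\in J$, and
\[
\sigma:=b_n-\sum_ia_i\one\{m_\theta(X_i)>0\}\in I_J(\theta).
\]
On this event $0$ is interior to the subdifferential of $D_n$ at $\theta$, so $\theta$ is the unique minimizer $\theta_n$. The $p$ units determine $\theta$, and almost surely no other unit has zero margin. Hence these events are disjoint up to null sets.

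Since $\nabla x_j=a(x_j)/m_\theta'(x_j)$, the value of $z$ determined by the $p$ units has density $n^{-p/2}(|\det a_J|\prod_{j\in J}f_j+o(1))$. The other units are independent of it, and there are $(1+o(1))n^p$ tuples. By \eqref{eq:llt}, on the union of the events and up to vanishing mass, $(z,\sigma)$ has a density that converges almost everywhere on $|z|\le R$ to
\[
\phi_\Sigma(Hz)\sum_J|\det a_J|\Big(\prod_{j\in J}f_j\Big)\one\{\sigma\in I_J\}.
\]
Over all $z$ and $\sigma$, this function has integral $\sum_J(\det a_J)^2\prod_{j\in J}f_j/\det H$, which is $1$ by the Cauchy--Binet formula.

The passage from $\sigma$ to $T_n$ is affine, with convergent coefficients. It preserves both the convergence of the densities and the product form of the limit. Scheff\'e's lemma and $R\to\infty$ give both assertions.
\end{proof}

\subsection{Reduction to a lattice problem}

Put $Q=n^{1/(r+2)}$ and $\varepsilon=Q^{-r}=Q^2/n$. These scales balance two losses. Moving the boundary points by about $Q$ units each loses $Q^2/n$ in margins. It offers about $Q^r$ spending levels near the budget, so about $Q^{-r}$ remains unspent. Define
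\[
g_Q(\theta)=\begin{pmatrix}Q^r&Q^r\alpha(\theta)\\0&Q^{-1}I_r\end{pmatrix}\in\mathrm{SL}_d(\R),
\qquad
\mathcal L_n=g_Q(\theta_n)\Z^d-Q^rT_n\ee .
\]

\begin{lemma}[Lattice reduction]\label{lem:red}
Let $A>0$, let $B^-$ be a compact subset of the interior of $B_A$, and let $B^+\supset B_A$ be open. With high probability,
\[
\mathcal L_n\cap B^-\ne\varnothing\ \Longrightarrow\ G_n\le A\varepsilon\ \Longrightarrow\ \mathcal L_n\cap B^+\ne\varnothing .
\]
\end{lemma}

\begin{proof}
All error terms below are uniform on an event of high probability.

\medskip\noindent
\textit{Step 1: Margins near the boundary.}
Divide a fixed neighborhood of each $x_j$ into intervals of length $\sqrt Q/n$. By Chernoff's inequality and a union bound, the number of units in each interval is $1+o(1)$ times its mean. Order the units near $x_j(\theta_n)$ with a given value of $\pi_i^0$ by increasing $|m_i|$. For any fixed $R$ and all $l\le RQ$, the $l$-th value is $(l+o(Q))/(nf_j)$, which is $o(\varepsilon)$. The first $l$ values sum to
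\begin{equation}\label{eq:sum}
\varepsilon\Big(\frac{(l/Q)^2}{2f_j}+o(1)\Big).
\end{equation}

\noindent
\textit{Step 2: Unspent budget.}
Let $\pi$ satisfy $\sum_i|m_i||\pi_i-\pi_i^0|=O(\varepsilon)$, and in the binding case let it treat exactly $K_n$ units. Every reversed unit lies within $O(\varepsilon)$ of some $x_j(\theta_n)$, where $w_i=\omega_j(\theta_n)-(s_j+o(1))m_i$. Let $q_j$ be the number added minus the number removed there, and let $\varepsilon e_j$ be the sum of their $|m_i|$.

Added units have $m_i\le0$ and removed units have $m_i>0$. So spending near $x_j$ changes by $q_j\omega_j(\theta_n)+\varepsilon(s_je_j+o(1))$. In the binding case $\sum_jq_j=1$, by Lemma~\ref{lem:tv}. Thus in both cases the vectors $q$ correspond bijectively to the points
\[
\zeta=g_Q(\theta_n)(q_1,\dots,q_d)^\top-Q^rT_n\ee\in\mathcal L_n .
\]
If $\varepsilon t$ denotes the unspent budget, the definition of $T_n$ gives
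\begin{equation}\label{eq:t}
t=-\gamma_1(\theta_n)\zeta_1-\sum_js_je_j+o(1),\qquad L_n(\pi)=\varepsilon\Big(\lambda_nt+\sum_je_j\Big).
\end{equation}
Since $T_n=O_P(1)$, we also have $q/Q=u+o(1)$ whenever $\zeta$ is bounded.

\medskip\noindent
\textit{Step 3: The second implication.}
Let $\pi$ be feasible with $L_n(\pi)\le A\varepsilon$. In the binding case it treats exactly $K_n$ units, because $\nu_n>A\varepsilon$. By \eqref{eq:sum}, $q=O(Q)$ and $e_j\ge(q_j/Q)^2/(2f_j)-o(1)$. By \eqref{eq:t}, $\zeta$ is bounded, and $(\zeta,e,t)$ satisfies the conditions defining $B_A$ up to $o(1)$. By compactness, $\zeta\in B^+$ for large $n$.

\medskip\noindent
\textit{Step 4: The first implication.}
We have $F(s^2\zeta_1,s\zeta_2,\dots,s\zeta_d)=s^2F(\zeta)$ for $s>0$, so $B^-$ lies in the interior of $B_{A'}$ for some $A'<A$. Choose $0<\eta<(A-A')/\lambda^*$ so that replacing $y$ by $y-\eta$ maps $B^-$ into $B_{A'}$. Take $\zeta\in\mathcal L_n\cap B^-$ with its vector $q$, and let $(e',t')$ attain \eqref{eq:F} for $(u,y-\eta)$.

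At $x_j$, add the first $(q_j)_++l$ untreated units and remove the first $(-q_j)_++l$ treated ones. For $l=0$ this gives $e_j=u_j^2/(2f_j)+o(1)$. As $l$ grows, $e_j$ increases in steps of $o(1)$, and it exceeds $A$ at some $l=O(Q)$. So some $l$ gives $e_j=e_j'+o(1)$. By \eqref{eq:t}, the resulting allocation has $t=t'+\eta+o(1)>0$ and $L_n\le\varepsilon(A'+\lambda^*\eta+o(1))\le A\varepsilon$. Lemma~\ref{lem:loss} concludes.
\end{proof}

\subsection{The limit law}

A \emph{random lattice} is $g\Z^d$, where $g$ has the invariant probability law on $\mathrm{SL}_d(\R)/\mathrm{SL}_d(\Z)$. A \emph{random affine lattice} is $\mathcal L=g(\Z^d+\xi)$, with $\xi$ independent and uniform on $\R^d/\Z^d$. The following statement is proved in the Appendix.

\begin{proposition}[Equidistribution]\label{prop:eq}
For almost every $\theta\in\Theta'$ and every random vector $Z\in\R^p$ with a density, $g_Q(\theta+Q^{-(r+2)/2}Z)\Z^d$ converges in law to a random lattice as $Q\to\infty$.
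\end{proposition}

\begin{theorem}[Exact rate and limit law]\label{thm:law}
Under Assumptions 1--4 there is a Lebesgue null set $\mathcal N\subset\Theta$, depending only on $\tau,c,f$, such that whenever $\theta^*\in\Theta\setminus\mathcal N$,
\[
n^{r/(r+2)}\,G_n\ \xrightarrow{\ d\ }\ \min_{\zeta\in\mathcal L}F(\zeta).
\]
The distribution function $\Phi(A)=P(\mathcal L\cap B_A\ne\varnothing)$ of the limit satisfies
\[
\frac{\beta A^{1+r/2}}{1+\beta A^{1+r/2}}\le\Phi(A)\le\beta A^{1+r/2}\qquad(A>0).
\]
In particular, the limit is almost surely positive and finite.
\end{theorem}

\begin{proof}
Let $\mathcal N$ consist of $\Theta\setminus\Theta'$ and the exceptional set of Proposition~\ref{prop:eq}. We first show that $\mathcal L_n\to\mathcal L$ in law. By Lemma~\ref{lem:tv}, we may replace $(\theta_n,T_n)$ by $(\theta^*+Z/\sqrt n,T)$. Since $\sqrt n=Q^{(r+2)/2}$, Proposition~\ref{prop:eq} applies. By Skorokhod's representation we may write
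\[
\mathcal L_n=\tilde g_n\big(\Z^d-Q^rT\tilde g_n^{-1}\ee\big),
\]
where $\tilde g_n\to g$ almost surely, $g\Z^d$ is a random lattice, and $T$ is independent of these matrices. Almost surely $l\cdot g^{-1}\ee\ne0$ for all nonzero $l\in\Z^d$. Since $T$ has a density, the Riemann--Lebesgue lemma shows that, given the matrices, every nonzero Fourier coefficient of $Q^rT\tilde g_n^{-1}\ee$ modulo $\Z^d$ tends to $0$. Hence $\mathcal L_n\to\mathcal L$.

For bounded $B^+$, Lemma~\ref{lem:red} and the portmanteau theorem place every limit point of $P(G_n\le A\varepsilon)$ between
\[
P(\mathcal L\cap\operatorname{int}B^-\ne\varnothing)\quad\text{and}\quad P(\mathcal L\cap\overline{B^+}\ne\varnothing).
\]
The expected number of points of $\mathcal L$ in a set equals its volume, and $\partial B_A$ has volume zero. Letting $B^\pm$ approach $B_A$ gives $P(G_n\le A\varepsilon)\to\Phi(A)$.

Let $N=\#(\mathcal L\cap B_A)$ and $V=\vol B_A=\E N$. Siegel's formula \cite{Sie} states that $\E\sum_{x\in g\Z^d\setminus0}\psi(x)=\int\psi$ for integrable $\psi$. It gives
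\[
\E N^2=\E\sum_{x\in g\Z^d}\vol\big(B_A\cap(B_A+x)\big)=V+V^2 .
\]
The Cauchy--Schwarz and Markov inequalities yield $V/(1+V)\le P(N\ge1)\le V$, and Lemma~\ref{lem:vol} gives $V$.
\end{proof}

\begin{remark}[Exceptional budgets]\label{rem:exc}
Under Assumption~\ref{as:scalar} the zeros are simple, so the problem is arithmetic exactly when the numbers $\gamma_j(\theta^*)$ lie in a common group $h\Z$. If $k\ge p$, the $\omega_j$ are distinct and some $c'(x_j)\ne0$, then the side conditions of Theorem~\ref{thm:vanish}(ii) hold. In that case the gap does not vanish if $r=0$. If $r\ge1$, it vanishes if and only if $\alpha(\theta^*)\notin\mathbb Q^r$.
\end{remark}

\section{An illustration}

The second simulation design of \cite{Cer} has a normal covariate, a quadratic treatment effect and a cost linear in $|x|$. Take $\tau(x)=x+x^2$ and $c(x)=1+|x|$, and truncate the normal law to an interval containing the zeros below in its interior. With $t=|x|$, the margin is
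\[
t^2-(\lambda\mp1)t+\nu-\lambda\qquad\text{for }\pm x>0 .
\]
This single model has three regimes.

\medskip\noindent
\textit{Slack coverage.} There are two zeros, with costs $1+\lambda$ and $\frac12(\lambda+3+\sqrt{\lambda^2+6\lambda+1})$. These functions are linearly independent and $r=1$. So $G_n$ has exact order $n^{-1/3}$ for almost every budget. On the dense set of budgets where the two costs have a rational ratio, the gap does not vanish.

\medskip\noindent
\textit{Binding coverage with $0<\nu<\lambda$.} There are again two zeros with distinct costs, but now $r=0$. By Remark~\ref{rem:exc} the gap does not vanish, so the order $O(1)$ in \cite{Cer} is attained.

\medskip\noindent
\textit{Binding coverage with $\lambda>1$ and $\lambda<\nu<\lambda+(\lambda-1)^2/4$.} There are four zeros, so $r=2$. The differences of their costs span the functions $1$, $\sqrt{\delta_+}$ and $\sqrt{\delta_-}$, where $\delta_\pm=(\lambda\mp1)^2-4(\nu-\lambda)$. These are linearly independent, because $(\delta_+,\delta_-)$ is a coordinate system for $(\lambda,\nu)$. So $G_n$ has exact order $n^{-1/2}$ for almost every $(C,\rho)$ in this regime.

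\section{Conclusion}

Outside an explicit arithmetic case, the total welfare cost of indivisibility tends to zero. With one continuous covariate, its order is $n^{-r/(r+2)}$, where $r$ is the number of boundary points minus the number of binding constraints. For a given number of boundary points, a binding coverage requirement therefore slows convergence, and it can prevent it. We have taken $\tau$ as given, and have not determined rates for models that violate Assumption~\ref{as:nd}.

\section*{Appendix. Proof of Proposition~\ref{prop:eq}}

Apart from $p,r,d,\alpha$ and $g_Q$, the notation here is local. Let $\Gamma=\mathrm{SL}_d(\Z)$ and $\Omega=\mathrm{SL}_d(\R)/\Gamma$. Let $\g$ be the space of traceless $d\times d$ matrices with the Frobenius norm, of dimension $\bar d=d^2-1$, and let $\g_\Z$ be its integer points. Write $\Ad(g)Y=gYg^{-1}$.

A \emph{primitive multivector} $P$ is the wedge product of a basis of $\g_\Z\cap V$, for a nonzero rational subspace $V\subset\g$. It is \emph{proper} if $V\ne\g$. Linear maps of $\g$ act on multivectors through exterior powers. We use three published results.

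\medskip\noindent
\textbf{Nondivergence} \cite[Theorem 5.2 with Propositions 3.2 and 3.4]{KM}. Fix a finite-dimensional space of analytic functions on a domain. Each point has a ball $B$ around it, and constants $M,\kappa>0$, with the following property. Let $\Psi$ be a $\mathrm{GL}(\g)$-valued map with entries in that space, and let $0<\varrho\le1$. If $\sup_B\|\Psi P\|\ge\varrho$ for all primitive $P$, then for all $\eta>0$
\[
\big|\{x\in B:\Psi(x)\g_\Z\text{ has a nonzero vector of norm}<\eta\}\big|\le M(\eta/\varrho)^\kappa|B| .
\]
For polynomials of bounded degree in one variable, $B$ may be any interval, with the same constants.

\medskip\noindent
\textbf{Uniform equidistribution} \cite[Theorem 3]{DM}, which rests on Ratner's measure classification. Let $(u_s)$ be a unipotent one-parameter subgroup, $\psi$ bounded and continuous on $\Omega$, $K\subset\Omega$ compact, and $\eta>0$. There are finitely many proper closed subgroups $H_i$, with $H_i\cap\Gamma$ a lattice in $H_i$, and compact sets $C_i\subset\{g:g^{-1}u_sg\in H_i\text{ for all }s\}$, with the following property. For every compact $K'\subset K\setminus\bigcup_iC_i\Gamma/\Gamma$ and all sufficiently large $T$,
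\[
\sup_{x\in K'}\Big|\frac1T\int_0^T\psi(u_sx)\,ds-\int_\Omega\psi\Big|\le\eta .
\]

\noindent
\textbf{Borel density} \cite{Dani}. The Zariski closure of a lattice in a closed subgroup $H\subset\mathrm{SL}_d(\R)$ contains every unipotent one-parameter subgroup of $H$.

\medskip
By Assumption~\ref{as:nd} and analyticity, the row vectors $\varphi(\theta)=(1,\alpha(\theta))$ span $\R^d$ as $\theta$ ranges over any ball $B\subset\Theta'$.

\medskip\noindent
\textit{Step 1: Expansion.} We show that for $Q\ge1$ and every proper primitive $P$,
\begin{equation}\label{eq:exp}
\sup_{\theta\in B}\|\Ad(g_Q(\theta))P\|\ge\kappa Q .
\end{equation}
Estimates of this type are due to Shah \cite{Shah}; the case we need has a short proof.

Write $g_Q=A_Qg_1$ with $A_Q=\operatorname{diag}(Q^r,Q^{-1},\dots,Q^{-1})$. The map $\Ad(A_Q)$ multiplies the off-diagonal first row $\g_+$ by $Q^d$ and the off-diagonal first column $\g_-$ by $Q^{-d}$. It fixes the remaining entries $\g_0$.

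Let $0\ne V\ne\g$ be any real subspace and $V'=\Ad(g_1(\theta))V$. Take a basis of $V'$ adapted to the flag $\g_-\subset\g_-\oplus\g_0\subset\g$. Its wedge product has a nonzero component with eigenvalue $Q^{dj}$, where $j$ is the dimension of the projection of $V'$ to $\g_+$ minus $\dim(V'\cap\g_-)$. By compactness of the Grassmannians, it suffices to find for each $V$ some $\theta\in B$ with $j\ge1$.

The first row of $g_1(\theta)$ is $\varphi=\varphi(\theta)$. Hence $j=R_\theta(V)-\dim E_\theta$, where
\[
R_\theta(V)=\dim\big((\varphi V+\R\varphi)/\R\varphi\big),\qquad E_\theta=\{x\in\R^d:\varphi x=0,\ x\varphi\in V\}.
\]
Let $V^\perp\ne0$ be the orthogonal space of $V$ in $\g$ for the trace form. Since $\tr(Yx\varphi)=\varphi Yx$, we have $\dim E_\theta=r-R_\theta(V^\perp)$.

Both $R_\theta(V)$ and $R_\theta(V^\perp)$ take their maximal values on a dense open set of $\theta$, and both maxima are at least $1$. Indeed, if every $\varphi(\theta)$ is a left eigenvector of $Y\in\g$, the eigenvalue is constant by continuity. Then $Y$ is scalar, hence zero.

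If $E_\theta=0$ for some $\theta$, then $j\ge1$ for generic $\theta$. Otherwise choose $\theta_1,\dots,\theta_d$ such that the $\varphi(\theta_i)$ form a basis, and nonzero $x_i\in E_{\theta_i}$. For generic $\theta$ all $\varphi(\theta)x_i$ are nonzero, so $\varphi(\theta)V$ contains every $\varphi(\theta_i)$. Then $R_\theta(V)=r$ and $j=R_\theta(V^\perp)\ge1$. This proves \eqref{eq:exp}.

\medskip\noindent
\textit{Step 2: Two properties of almost every point.}
Fix a unit vector $v\in\R^p$ with $\partial_v\alpha\not\equiv0$. Let $N=N(\theta)$ be the matrix with first row $(0,\partial_v\alpha(\theta))$ and other rows zero. Put $L=Q^{r/2}$ and $\delta=1/(6\bar d)$. For $t>0$ define
\[
S_tY=Y+t\tr(NY)N^\top .
\]
This map of $\g$ is symmetric, with eigenvalues at least $1$ and determinant $1+t\|N\|^2$. We claim that for almost every $\theta$ we have $N\ne0$ and:
\begin{enumerate}
\item[(a)] $g_Q(\theta)\Gamma=g'_Q\Gamma$ for matrices with $\|(g'_Q)^{\pm1}\|\le Q^{o(1)}$;
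\item[(b)] for large $Q$, every nonzero $Y\in\Ad(g_Q(\theta))\g_\Z$ satisfies $\|Y\|+L|\tr(NY)|\ge Q^\delta$.
\end{enumerate}
By \cite[Proposition 2.3]{KM}, locally the set of $\theta$ for which $g_Q(\theta)\Z^d$ has a nonzero vector shorter than $\eta$ has measure $O(\eta^\kappa)$, uniformly in $Q\ge1$. By Borel--Cantelli along $Q\in2^{\mathbb N}$, the shortest vector has length at least $Q^{-o(1)}$ for almost every $\theta$. A Minkowski-reduced basis gives (a).

For (b), apply nondivergence to $\Psi=Q^{-3\delta}S_L\Ad(g_Q)$, whose entries lie in a space independent of $Q$. By \eqref{eq:exp}, proper multivectors satisfy $\sup_B\|\Psi P\|\ge\kappa Q^{1/2}$. Also $\det\Psi\ge Q^{-1/2}L\|N\|^2\ge\|N\|^2$. So $\varrho$ can be chosen independently of $Q$. Taking $\eta=Q^{-\delta}$, Borel--Cantelli gives $\|S_LY\|\ge Q^{2\delta}$ for all nonzero $Y\in\Ad(g_Q)\g_\Z$ and all large $Q\in2^{\mathbb N}$. Changing $Q$ by a factor at most $2$ changes $\|Y\|$ and $L|\tr(NY)|$ by bounded factors, so (b) follows.

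Fix such a $\theta$ and a number $t>0$, and put $u_s=I+sN$. Steps 3 and 4 show that the orbit segment $u_sg_Q\Gamma$, $0\le s\le tL$, equidistributes in $\Omega$.

\medskip\noindent
\textit{Step 3: Growth along the segment.} We claim that
\begin{equation}\label{eq:grow}
\inf_{P\text{ proper primitive}}\ \sup_{0\le s\le tL}\|\Ad(u_sg_Q)P\|\longrightarrow\infty .
\end{equation}
We may replace $g_Q$ by $g'=g'_Q$. Suppose the supremum stays bounded along a sequence of pairs $(Q,P)$. By (a), $\|P\|\le Q^{o(1)}$. The function $\Ad(u_sg')P$ is a polynomial in $s$ of bounded degree, so its derivative at $0$ is $O(1/L)$. With $N'=g'^{-1}Ng'$, this gives $\|N'\cdot P\|\le Q^{o(1)}/L$, where the dot denotes the derived action of $\g$.

Since $\g$ is simple, the subspace of $P$ is not an ideal, and the linear map $Y\mapsto Y\cdot P$ is nonzero. In an integral basis, one of its coordinates is a nonzero form that is integral on $\g_\Z$ and has norm at most $Q^{o(1)}$. Multiplied by $d$, this form equals $Y\mapsto\tr(YY_0)$ for some nonzero $Y_0\in\g_\Z$ with $\|Y_0\|\le Q^{o(1)}$. Then $|\tr(N'Y_0)|\le Q^{o(1)}/L$, and $\Ad(g')Y_0$ violates (b). This proves \eqref{eq:grow}.

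\medskip\noindent
\textit{Step 4: Equidistribution of the segment.}
Fix $\psi\in C_c(\Omega)$ and $\eta>0$. If $g\Z^d$ has a short primitive vector $x$, Minkowski's theorem gives a nonzero dual vector $y\perp x$ of length $O(|x|^{1/r})$. Then $xy^\top$ is a short vector of $\Ad(g)\g_\Z$. So Mahler's criterion, \eqref{eq:grow} and nondivergence for $\Psi(s)=\Ad(u_sg_Q)$ provide a compact set $K$ outside which, for large $Q$, the segment spends a fraction at most $\eta$ of its time.

Take the corresponding $H_i$ and nonempty $C_i$. The Zariski closure of $H_i\cap\Gamma$ is defined over $\mathbb Q$. It is a proper subgroup, since otherwise the Lie algebra of $H_i$ would be a nonzero proper ideal of $\g$. Choose a nonzero $Y_i\in\g_\Z$ that is trace-orthogonal to the Lie algebra of this closure. By Borel density, $\tr(N\Ad(g)Y_i)=0$ for $g\in C_i$.

Let $R$ exceed $\|\Ad(g)Y_i\|$ for all $i$ and all $g\in C_i$. For every $\epsilon\in(0,1)$, the open set
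\[
O_\epsilon=\{g\Gamma:\ \text{some nonzero }Y\in\Ad(g)\g_\Z\text{ has }\|Y\|<R,\ |\tr(NY)|<\epsilon\}
\]
contains $\bigcup_iC_i\Gamma/\Gamma$.

Apply nondivergence to $\Psi(s)=\epsilon^{1/\bar d}S_{1/\epsilon}\Ad(u_sg_Q)$. Its determinant is at least $\|N\|^2$, so by \eqref{eq:grow} we may take $\varrho=\min(1,\|N\|^2)$ for large $Q$. When $u_sg_Q\Gamma\in O_\epsilon$, the lattice $\Psi(s)\g_\Z$ has a nonzero vector shorter than $\epsilon^{1/\bar d}(R+\|N\|)$. Hence for small fixed $\epsilon$ and large $Q$, the segment spends a fraction at most $\eta$ of its time in $O_\epsilon$.

Take $K'=K\setminus O_\epsilon$ and fix a corresponding $T$. The average of $\psi$ over the segment differs by $O(T/L)$ from the average of its length-$T$ averages. It is therefore within $\eta+4\eta\|\psi\|_\infty+o(1)$ of $\int_\Omega\psi$. As $\eta$ is arbitrary, the segment equidistributes.

\medskip\noindent
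\textit{Step 5: Conclusion.}
The vectors $v$ with $\partial_v\alpha\equiv0$ form a proper subspace. By Fubini's theorem, for almost every $\theta$ the conclusion of Step 4 holds for almost every unit vector $v$ (both of them if $p=1$) and every $t>0$. For bounded $s$, Taylor's formula gives
\[
Q^d\big[\alpha(\theta+Q^{-(r+2)/2}sv)-\alpha(\theta)\big]=sL\,\partial_v\alpha(\theta)+O(1/Q),
\]
and hence
\[
g_Q(\theta+Q^{-(r+2)/2}sv)=(I+O(1/Q))\,u_{sL}\,g_Q(\theta).
\]
Functions in $C_c(\Omega)$ are uniformly continuous, so the left side equidistributes when $s$ is uniform on any interval $[0,t]$. By approximation with step functions, it does so whenever $s\ge0$ has a density. Conditioning on the direction of $Z$ completes the proof. \qed

\end{document}
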